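# On the acceleration of weighted average fast block Kaczmarz methods by residual thresholds for tall spiked Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted average fast block Kaczmarz (WAFBK) method discards the rows whose squared distances fall below $\theta$ times a weighted average. We prove that discarding rows can change the order of the iteration count. The coefficient matrix is a tall $m\times n$ Gaussian matrix plus an independent rank-one spike, with condition number $\kappa\to\infty$ and $\kappa^2=O(n)$. The following counts hold with probability tending to one, for a fixed tolerance $\varepsilon$ and for initial residuals whose spike and bulk components are comparable.

With all rows, the method takes order $\kappa^2$ steps. For $\theta>0$, under a regularity condition, the count is governed by an explicit index $\Gamma$ of the spike distribution. If $\Gamma>1$, it remains of order $\kappa^2$. If $\Gamma<1$ and $m\gtrsim n\kappa^2\ln^2\kappa$, it is $(2+o(1))\ln\kappa/\ln(1/\Gamma)$ on an open basin of initial errors. Gaussian entries with a common nonzero mean form a critical case. There, for $0<\theta<1$ and $m\gg n\kappa^3\ln^2\kappa$, the count on the basin is an explicit multiple of $\kappa\sqrt{\ln(1/\varepsilon)}$. All four weights of the method are covered, the two residual-dependent ones when $m\gg n^2$.

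**Keywords:** Consistent systems, Block Kaczmarz method, Weighted average, Acceleration, Spiked random matrices

## 1 Introduction

We consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

of full column rank, with solution $x_*$. The randomized Kaczmarz method of Strohmer and Vershynin [12] and the greedy version of Bai and Wu [3] project onto one equation at a time. Necoara [10] averaged several such projections. The deterministic block methods of Chen and Huang [5] and Xiao, Yin and Zheng [14] combine greedy selection with averaging, through the iteration

$$x_{k+1}=x_k+\frac{\xi_k^Tr_k}{\|A^T\xi_k\|_2^2}A^T\xi_k,\qquad r_k=b-Ax_k,\qquad \xi_k=\sum_{i\in\mathcal I_k}r_k^{(i)}e_i.\tag{1.2}$$

Li and Shao [9] obtained the WAFBK method by choosing $\mathcal I_k$ through a weighted average of squared distances, with a parameter $\theta$ and four possible weights.

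All these methods compute the whole residual and then discard part of it. The basic question is whether this gains anything over $\mathcal I_k=[m]$. That choice gives the classical minimal error variant of steepest descent, which needs order $\kappa^2$ steps per digit in the worst case. The analyses in [5, 9, 14] bound one step at a time and show no gain in order. The experiments in [9, Tables 7 and 8] are mixed. The parameter $\theta$ hardly matters on centered Gaussian matrices, but raising it from $0.1$ to $0.9$ more than halves the count on the nonnegative matrix bibd_17_8.

In this paper, we answer the question for tall Gaussian matrices with one dominant singular value. The table summarizes the counts for a fixed tolerance and a start whose spike and bulk residuals are comparable. The standing assumptions and the index $\Gamma$ are given in Section 2.

| Case | Number of steps | Further conditions |
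|---|---|---|
| $\theta=0$ | $\asymp\kappa^2$ | none |
| $\Gamma>1$ | $\asymp\kappa^2$ | none |
| spike entries of equal modulus, $0<\theta<1$ | $\asymp\kappa$ | start in the basin, $m\gg n\kappa^3\ln^2\kappa$ |
| $\Gamma<1$ | $\asymp\ln\kappa$ | start in the basin, $m\gtrsim n\kappa^2\ln^2\kappa$ |

Except in the second line, we also find the leading constants. For $\Gamma<1$, the speed-up on the basin is unbounded as soon as $m/n\to\infty$. The singular values are asymptotically the same in all cases, so the spectrum does not determine the speed. To our knowledge, these are the first results in which the selection rule in (1.2) alone lowers the order of the count below that of the all-row method.

The slow zigzag of steepest descent was explained by Akaike [1] and Forsythe [7], and Theorem 1 below is a version of their argument. Known remedies change the step length, as in Barzilai and Borwein [4] and Raydan and Svaiter [11]. Large singular values can also be handled by conjugate gradients [2] or by block solves [6], and we claim no advantage over those methods. Our point is that (1.2) can escape the zigzag unmodified, without memory, relaxation or random sampling. For weak spikes, $\Gamma$ measures the failure of Stein's Gaussian identity for the threshold function. The same measure of non-Gaussianity occurs in independent component analysis [8].

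Section 2 reviews the method and proves the main theorems. Section 3 gives examples and discusses the choice of $\theta$. Section 4 concludes the paper.

We write $A^{(i)}$ for the $i$th row of $A$, $r^{(i)}$ for the $i$th entry of $r$, and $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$. The first $k$ with $\|x_k-x_*\|_2^2\le\varepsilon\|x_0-x_*\|_2^2$ is denoted by $\mathrm{IT}(\varepsilon)$. We put $\mathbb E[Y;E]=\mathbb E[Y1_E]$. The variable $g$ is standard normal with density $\phi$, and

$$\delta(s)=\mathbb E[g^2;\,g^2\ge s].$$

This is the tail function of the $\chi^2_3$ law, so it is strictly decreasing and Lipschitz. Positive constants $c,C$ are independent of $m,n,\kappa,k$ and may change from line to line.

## 2 The acceleration of the weighted average fast block Kaczmarz method

We first recall the method of [9].

> **Method 1** The WAFBK method
>
> **Input:** $A$, $b$, $x_0$, $\theta\in[0,1]$. For $k=0,1,\dots$, while $r_k\ne0$:
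>
> 1. Determine the index set
> $$\mathcal I_k=\Big\{i:\ \frac{|r_k^{(i)}|^2}{\|A^{(i)}\|_2^2}\ge\theta\sum_{j=1}^m\omega_j^k\frac{|r_k^{(j)}|^2}{\|A^{(j)}\|_2^2}\Big\}.$$
> 2. Compute $x_{k+1}$ from (1.2).

The weights $\omega_j^k$ sum to one. In the variants U, NU, R and D they are proportional to $1$, $\|A^{(j)}\|_2^2$, $|r_k^{(j)}|^2$ and $|r_k^{(j)}|^2/\|A^{(j)}\|_2^2$, respectively. Each step projects the error $y_k=x_*-x_k$ onto the orthogonal complement of $A^T\xi_k$, so $\|y_k\|_2$ is nonincreasing.

**Remark 2.1.** The mechanism is visible on the $3\times2$ matrix with rows $(\sigma,1)$, $(\sigma,0)$, $(\sigma,-1)$ and large $\sigma$. Put $a=\sigma y^{(1)}/y^{(2)}$, so that the residual is proportional to $(a+1,a,a-1)$. A step with all rows maps $a$ to $-2/(3a)$, and two such steps restore $a$. This is the zigzag.

Now take the weights NU, $\theta=1/2$ and $0<|a|\le1/5$. The first step drops the middle row and maps $a$ to $-1/a$. The second uses all rows and returns $2a/3$. The dominant component therefore decays geometrically, until it no longer restricts the step length.

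**Assumption M.** Let

$$A=Z+\sigma\,(u_1,\dots,u_m)^Tv^T.$$

Here $Z$ has independent standard normal entries and $v$ is a deterministic unit vector. The $u_i$ are independent copies, independent of $Z$, of a fixed sub-Gaussian variable $u$ with $\mathbb Eu^2=1$. The parameter $\theta$ is fixed, and as $n\to\infty$,

$$\sigma\to\infty,\qquad \sigma^2/n\to\beta\in[0,\infty),\qquad m/n\to\infty,\qquad \ln m=o(n).$$

For the weights R and D we also assume $m/n^2\to\infty$.

Assumption M is in force throughout. We put

$$\eta=\sqrt{n/m}\,\ln(m/n),\qquad \eta_1=\eta+\sigma^{-1}.$$

The state of the iteration is described by the angle $\psi_k\in[0,\pi/2]$ given by

$$\tan\psi_k=\frac{\sigma|v^Ty_k|}{\|(I-vv^T)y_k\|_2}.$$

This is essentially the ratio of the spike part of the residual to the rest. We write $d(\psi)=\min\{\psi,\pi/2-\psi\}$ and $d_k=d(\psi_k)$.

For $\theta>0$, let $g$ be independent of $u$, and put

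$$N=1+\beta u^2,\qquad R=u\sin\psi+g\cos\psi,\qquad \tau(\psi)=\theta\,\frac{\mathbb E[\Omega R^2/N]}{\mathbb E\,\Omega},$$

where $\Omega=1,\ N,\ R^2,\ R^2/N$ for U, NU, R, D. The function $\tau$ is continuous and positive. Write $\tau_0=\tau(0)$ and $\tau_1=\tau(\pi/2)$. Since $\beta u^2/N<1$, we have $\beta\tau_1<1$, and we define

$$u_*=\sqrt{\tau_1/(1-\beta\tau_1)}.$$

**Assumption R.** In a neighborhood of $u_*$, the law of $|u|$ has a continuous density $p$, which may be zero.

The index of the method is

$$\Gamma=\frac{\mathbb E[u^2\delta(\tau_0N)]}{\mathbb E\,\delta(\tau_0N)}\cdot\frac{\mathbb P(|u|>u_*)+u_*(1+\beta u_*^2)\,p(u_*)}{\mathbb E[u^2;\,|u|>u_*]}.\tag{2.1}$$

The limiting map of angles is defined by $T(0)=\pi/2$, $T(\pi/2)=0$ and

$$\tan T(\psi)=\frac{\mathbb E[gR;\,R^2\ge\tau(\psi)N]}{\mathbb E[uR;\,R^2\ge\tau(\psi)N]},\qquad 0<\psi<\pi/2.\tag{2.2}$$

Its *basin* is $\mathcal B=\{\psi\in[0,\pi/2]:\ d(T^k\psi)\to0\}$.

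We prepare the analysis with four lemmas. Changing the signs of equations does not affect Method 1, so we may assume that $u$ is symmetric. After a rotation we may also assume $v=e_1$. Then $A^{(i)}=(\sigma w_i,z_i^T)$, where $w_i=u_i+Z_{i1}/\sigma$ and $z_i\in\mathbb R^{n-1}$ is standard normal and independent of $w_i$. Let $X$ have rows $X_i^T=(w_i,z_i^T)$, and let $N_i=\|A^{(i)}\|_2^2/n$.

By homogeneity, in studying one step we may write the error as

$$y=(\sigma^{-1}\sin\psi,\ \nu\cos\psi),\qquad \|\nu\|_2=1.\tag{2.3}$$

With the unit vector $\alpha=(\sin\psi,\nu\cos\psi)$, the residuals are $R_i=X_i^T\alpha$. The selected rows are those with $R_i^2\ge\hat\tau N_i$, where $\hat\tau=\theta\sum_j\omega_jR_j^2/N_j$.

**Lemma 2.1.** [13, Theorems 4.6.1 and 8.3.23]

(1) Let a $j\times n$ matrix have independent, centered, isotropic rows with bounded sub-Gaussian norms. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt n+t)$ of $\sqrt j$.

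(2) For $m$ independent identically distributed samples and a class of sets of VC dimension $V\ge1$, the expected supremum of the absolute difference between empirical and true probabilities is at most $C\sqrt{V/m}$.

**Lemma 2.2.** With probability tending to one, the following hold uniformly in $\alpha$.

(1) For all $\tau\ge0$, the matrix $m^{-1}\sum_iX_iX_i^T1\{R_i^2\ge\tau N_i\}$ is within $C\eta$ of its expectation in spectral norm.

(2) If $\theta>0$, then $\hat\tau=\tau(\psi)+o(1)$.

*Proof.* Consider the sets $\{|X_1^T\alpha|\ge tN_1^j\}$, with $\alpha\in\mathbb R^n$, $t\ge0$ and $j\in\{0,\frac14,\frac12\}$, and their pairwise intersections. Each is built from at most four half-spaces in the variables $(X_1,N_1^{1/4},N_1^{1/2})$. The class thus has VC dimension $O(n)$.

By Lemma 2.1(2) and the bounded differences inequality, all empirical probabilities in this class are accurate to $C\sqrt{n/m}$, with probability tending to one. Suppose that $\Lambda\ge0$ has its upper level sets in the class. Integrating over levels gives

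$$\Big|\frac1m\sum_i\min\{\Lambda(X_i),M\}-\mathbb E\min\{\Lambda(X_1),M\}\Big|\le CM\sqrt{n/m}.\tag{2.4}$$

For (1), take a unit vector $\alpha'$, $\Lambda=(X_1^T\alpha')^21\{R_1^2\ge\tau N_1\}$ and $M=C\ln(m/n)$. The part removed by truncation is at most

$$(X_1^T\alpha')^2-\min\{(X_1^T\alpha')^2,M\}.$$

Its expectation is at most $\sqrt{n/m}$ by the sub-Gaussian tail bound. Its empirical mean is then $O(\eta)$, by Lemma 2.1(1) for the first term and (2.4) for the second. Here Lemma 2.1(1) is applied after dividing the first coordinate by $\sqrt{1+\sigma^{-2}}$. This proves (1).

For (2), the averages of $N_i$ and $R_i^2$ tend to $1+\beta$ and $1$. It remains to treat $R_i^2/N_i$, $R_i^4/N_i$ and $R_i^4/N_i^2$. After truncation at a fixed large $M$, their averages converge uniformly to the corresponding limiting expectations. This follows from (2.4) and the convergence in law $(w_1,z_1^T\nu,N_1)\to(u,g,N)$.

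Since $\ln m=o(n)$, we may assume that all $N_i\ge1/2$. A row affected by truncation then has $R_i^2\ge\sqrt M/2$, so there are at most $4m/\sqrt M$ such rows.

Lemma 2.1(1) and a union bound over subsets show that any $j$ of the $R_i^2$ sum to at most $C(n+j\ln(em/j))$, for all $j$ and $\alpha$. Hence the $j$th largest is at most $C(n/j+\ln(em/j))$, and any $j$ fourth powers sum to at most $C(n^2+j\ln^2(em/j))$. Truncation therefore changes the first average by at most $C(n/m+M^{-1/2}\ln M)$. It changes the other two, which are needed only for R and D, by at most $C(n^2/m+M^{-1/2}\ln^2M)$. Let $n\to\infty$ and then $M\to\infty$. □

**From now on we work on the event of Lemma 2.2, with $n$ large.** This event depends only on $A$. All later estimates are therefore uniform over the consistent $b$ and the $x_0$ that meet the stated conditions.

Taking $\tau=0$ gives

$$\|m^{-1}X^TX-I\|_2\le C\eta+\sigma^{-2}.\tag{2.5}$$

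Thus $A/\sqrt m$ has one singular value $(1+o(1))\sigma$, and all others are $1+o(1)$. In particular, $\kappa=(1+o(1))\sigma$.

For one row, write $w=w_1$, $z=z_1$ and $g=z^T\nu$, and define

$$F_n(\psi,\tau)=\mathbb E[wR_1;\,R_1^2\ge\tau N_1],\qquad G_n(\psi,\tau)=\mathbb E[gR_1;\,R_1^2\ge\tau N_1].$$

These do not depend on $\nu$.

**Lemma 2.3.** Let $\theta>0$ and let Assumption R hold. There are positive continuous functions $f,h$ on $[0,\pi/2]$ such that, uniformly in $\psi$ and for $\tau=\tau(\psi)+o(1)$,

$$F_n=(f(\psi)+o(1))\sin\psi,\qquad G_n=(h(\psi)+o(1))\cos\psi.$$

Moreover,

$$\tan T(\psi)=\frac{h(\psi)}{f(\psi)}\cot\psi,\qquad \Gamma=\frac{f(0)}{h(0)}\cdot\frac{h(\pi/2)}{f(\pi/2)}.$$

*Proof.* The symmetry $z\to-z$ gives $F_n(0,\tau)=G_n(\pi/2,\tau)=0$. We show that $F_n/\sin\psi$ and $G_n/\cos\psi$ have positive limits, depending only on $\bar\psi$, whenever $n\to\infty$, $\psi\to\bar\psi$ through interior points and $\tau\to\tau(\bar\psi)$. Convergence along all such sequences implies that the limits are continuous and the convergence is uniform.

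*The nonsingular limits.* In the limit, the event $R^2=\tau(\bar\psi)N$ has probability zero. At $\bar\psi=\pi/2$ this uses Assumption R. By uniform integrability, $F_n$ and $G_n$ converge to the denominator and numerator in (2.2), evaluated at $\bar\psi$. In particular,

$$h(0)=\mathbb E\,\delta(\tau_0N)>0,\qquad f(\pi/2)=\mathbb E[u^2;\,|u|>u_*].$$

The latter is positive, because $\tau_1$ does not exceed a weighted mean of $u^2/N$ and $|u|$ has no atom at $u_*$.

For positivity in the interior, fix $t>0$ and let $\Phi(s)=\mathbb E[s+g;\,|s+g|\ge t]$. This function is odd, and

$$\Phi'(s)=\mathbb E[g(s+g);\,|s+g|\ge t]>0,$$

since this is the covariance of $g$ with a nonconstant nondecreasing function of $g$. Conditionally on $u$, the two limits are $u\Phi(u\tan\bar\psi)\cos\bar\psi$ and $\Phi'(u\tan\bar\psi)\cos\bar\psi$, with $t$ depending on $u$. Both have positive expectation.

*The limit $f(0)$.* Condition on $w$ and $\ell=\|z\|_2/\sqrt{n-1}$, which fixes $N_1$. Then $g$ has density $\varphi(\rho)=\ell^{-1}\phi_n(\rho/\ell)$, where

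$$\phi_n(\rho)\propto\big(1-\rho^2/(n-1)\big)_+^{(n-4)/2}.$$

The functions $\phi_n$ and $\rho\phi_n$ have uniformly bounded derivatives up to order three. On compact sets, $\phi_n=\phi+O(1/n)$ together with these derivatives. With $a=\tan\psi$ and $t=\sqrt{\tau N_1}/\cos\psi$, we have

$$\frac{F_n}{\sin\psi}=\frac{\mathbb E[w\,\Phi_n(aw)]}{a},\qquad \frac{G_n}{\cos\psi}=\mathbb E\,\Xi_n(aw),\tag{2.6}$$

where

$$\Phi_n(s)=s-\int_{-t}^t\rho\,\varphi(\rho-s)\,d\rho,\qquad \Xi_n(s)=\ell^2-\int_{-t}^t\rho(\rho-s)\varphi(\rho-s)\,d\rho.$$

The function $\Phi_n$ is odd and $\Xi_n$ is even. Their first three derivatives are bounded by a fixed polynomial in $t$ and $1/\ell$, which supplies uniform integrability. As $a\to0$, the mean value theorem and the identity $1+\int_{-t}^t\rho\phi'(\rho)\,d\rho=\delta(t^2)$ give

$$f(0)=\mathbb E[u^2\delta(\tau_0N)]>0.$$

*The limit $h(\pi/2)$.* Now let $a=\cot\psi\to0$, $\tau'=\tau/\sin^2\psi$ and $E_s=\{(w+sg)^2\ge\tau'N_1\}$. By symmetry $\mathbb E[gw;E_0]=0$, so

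$$\frac{G_n}{\cos\psi}=\mathbb E[g^2;E_a]+\frac1a\,\mathbb E\big[gw(1_{E_a}-1_{E_0})\big].\tag{2.7}$$

The first term tends to $\mathbb P(|u|>u_*)$.

Put $L=\|z\|_2^2/n$ and $\chi=1-\tau'\sigma^2/n$, so that $1/\chi\to1+\beta u_*^2$. Given $z$, the complement of $E_a$ is the interval of values of $w$ with endpoints

$$w_\pm(a)=\chi^{-1}\Big(-ag\pm\sqrt{(1-\chi)a^2g^2+\chi\tau'L}\Big).$$

We have $|w_\pm(a)-w_\pm(0)|\le2a|g|/\chi$. In probability, $w_\pm(0)\to\pm u_*$ and $(w_\pm(a)-w_\pm(0))/a+g/\chi\to0$. The density $p_n$ of $w$ is at most $\sigma$, and it converges to $p(|\cdot|)/2$ uniformly near $\pm u_*$. Hence

$$\frac1a\,\mathbb E\big[w(1_{E_a}-1_{E_0})\mid z\big]=\frac1a\Big(\int_{w_+(a)}^{w_+(0)}+\int_{w_-(0)}^{w_-(a)}\Big)s\,p_n(s)\,ds$$

differs from $g\,u_*p(u_*)/\chi$ by a quantity tending to zero in probability.

For a small constant $c$, this expression is bounded by $C|g|$ on $\{a|g|\le c,\ |L-1|\le c\}$. The complementary event contributes to the last term of (2.7) at most

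$$a^{-1}\mathbb E\big[|gw|;\,a|g|>c\big]+C\sigma\,\mathbb E\big[g^2(1+\sqrt L);\,|L-1|>c\big]=o(1).$$

Therefore $h(\pi/2)=\mathbb P(|u|>u_*)+u_*(1+\beta u_*^2)p(u_*)>0$. □

In what follows, $F_n$ and $G_n$ are evaluated at the current angle and the actual threshold $\hat\tau$.

**Lemma 2.4.** Let $\theta>0$ and let Assumption R hold. Suppose that one step maps an error $y\ne0$ with angle $\psi$ to $y'$ with angle $\psi'$. Put $d=d(\psi)$ and $\Delta=\ln(\|y\|_2^2/\|y'\|_2^2)$. There is a constant $C_0$ such that the following hold.

(1) $\Delta\ge c/(1+\sigma^2(d+\eta)^2)$.

(2) Either $\|y'\|_2^2\le C_0\eta^2\|y\|_2^2$, or $\psi'=\arctan(G_n/F_n)+O(\eta_1)$.

(3) If $d/\eta_1\to\infty$, then $\psi'=\arctan(G_n/F_n)+O(\eta)$ and

$$\Delta=(1+o(1))\,\sigma^{-2}(\tan\psi+G_n/F_n)^2\asymp(\sigma d)^{-2}.$$

*Proof.* Normalize $y$ as in (2.3). By rotational symmetry, $\mathbb E[zR_1;\,R_1^2\ge\tau N_1]=G_n\nu$. Lemma 2.2 therefore gives

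$$H:=m^{-1}A^T\xi=(\sigma\hat F,\ \hat G\nu+\zeta),\qquad \zeta\perp\nu,$$

with $|\hat F-F_n|+|\hat G-G_n|+\|\zeta\|_2\le C\eta$. Set

$$Q=H^Ty=\hat F\sin\psi+\hat G\cos\psi,\qquad P=\sigma^2\hat F\cos\psi-\hat G\sin\psi.$$

By Lemma 2.3, $Q\asymp1$ and $|P|\le C\sigma^2(d+\eta)$. Since $y'=y-QH/\|H\|_2^2$, Lagrange's identity yields

$$e^\Delta=1+\frac{Q^2}{P^2/\sigma^2+\|\zeta\|_2^2\|y\|_2^2}.\tag{2.8}$$

As $\|y\|_2\le1$, this proves (1).

Write $y'=(y'_1,y'_\perp)$. Direct expansion gives

$$\|H\|_2^2\,\sigma y'_1=\|\zeta\|_2^2\sin\psi-\hat GP,\qquad \|H\|_2^2\,y'_\perp=(\hat FP+\|\zeta\|_2^2\cos\psi)\nu-Q\zeta.$$

Consequently,

$$\|H\|_2^2\,(\sigma|y'_1|,\ \|y'_\perp\|_2)=|P|\,(G_n,F_n)+O(\eta|P|+\eta).$$

The vector $(G_n,F_n)$ is nonnegative and has norm $\asymp1$. Hence, for $P\neq0$,

$$|\psi'-\arctan(G_n/F_n)|\le C\eta(1+1/|P|).\tag{2.9}$$

If $|P|\le\sigma\eta$, then (2.8) gives the first alternative in (2). Otherwise (2.9) gives the second.

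Under the hypothesis of (3), we have $P=(1+o(1))\sigma^2F_n\cos\psi\asymp\sigma^2d$ and $\sigma d\to\infty$. Substitution in (2.8) and (2.9) completes the proof. □

We first record the count for the method that uses all rows.

**Theorem 1.** Under Assumption M, let $\theta=0$, let $\varepsilon\in(0,1)$ be fixed, and suppose that $d_0/\eta_1\to\infty$. With probability tending to one,

$$\mathrm{IT}(\varepsilon)=\Big(\frac14+o(1)\Big)\kappa^2\sin^2(2\psi_0)\,\ln\frac1\varepsilon.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^TA/m$, and let $s_j$ be the coordinates of the error in an orthonormal eigenbasis. Put $S=\sum_{j\ge2}\lambda_js_j^2$ and $a=(\lambda_1s_1^2/S)^{1/2}$. Then $\arctan a$ is the angle between the residual and the hyperplane orthogonal to the top left singular vector.

We first compare this angle with $\psi_0$. We have $\|AA^T-\sigma^2(Xe_1)(Xe_1)^T\|_2\le2m$, so the top left singular vector is within angle $O(\sigma^{-2})$ of $Xe_1$. By (2.5), $X$ changes angles by $O(\eta_1)$. Thus initially $\arctan a=\psi_0+O(\eta_1)$, and $a=(1+o(1))\tan\psi_0$.

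Let $\bar\lambda$ and $V$ be the mean and variance of $(\lambda_j)_{j\ge2}$ under the weights $\lambda_js_j^2/S$. A step multiplies $s_j$ by

$$1-\frac{(1+a^2)\lambda_j}{\lambda_1a^2+\bar\lambda}.$$

The next value $a'$ therefore satisfies

$$(aa')^{-2}=1+\frac{(1+a^{-2})^2V}{(\lambda_1-\bar\lambda)^2}.$$

The right side is $1+O((\sigma d_0)^{-4})$ while $\min\{a,1/a\}\asymp d_0$. By induction, $a+1/a$ changes by a factor $1+o(1)$ during $O(\sigma^2d_0^2)$ steps. In each of these steps, the relative decrease of the squared error is

$$\frac{(1+a^2)^2S}{(\lambda_1a^2+\bar\lambda)\|y\|_2^2}=(1+o(1))\frac{(a+1/a)^2}{\sigma^2}=\frac{4+o(1)}{\sigma^2\sin^2(2\psi_0)}.$$

This tends to zero, and the result follows by summing logarithms. □

**Theorem 2.** Let Assumptions M and R hold, with $\theta\in(0,1]$ and any of the four weights. With probability tending to one, the following statements hold.

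(1) Suppose that $\Gamma<1$. Then $\mathcal B$ is open in $[0,\pi/2]$ and contains both endpoints. If $\psi_0$ lies in a fixed compact set $\mathcal K\subset\mathcal B$ and $C_0\eta^2\le\varepsilon\le1/2$, then

$$\mathrm{IT}(\varepsilon)\le(2+o(1))\frac{\ln\kappa}{\ln(1/\Gamma)}+C(1+\kappa^2\eta^2)\ln\frac1\varepsilon.\tag{2.10}$$

If, in addition, $\kappa\eta=O(1)$, $\varepsilon$ is fixed and $\mathcal K\subset(0,\pi/2)$, then

$$\mathrm{IT}(\varepsilon)=(2+o(1))\frac{\ln\kappa}{\ln(1/\Gamma)}.\tag{2.11}$$

(2) Suppose that $\Gamma>1$. If $\psi_0$ lies in a fixed compact set $\mathcal K\subset(0,\pi/2)$, then $\mathrm{IT}(\varepsilon)\asymp\kappa^2\ln(1/\varepsilon)$ for all $0<\varepsilon\le1/2$.

*Proof.* Call a step *regular* if the second alternative of Lemma 2.4(2) holds. By Lemma 2.3, $T$ is continuous, $d(T\psi)\asymp d(\psi)$, and a regular step satisfies

$$\psi_{k+1}=T(\psi_k)+o(d_k)+O(\eta_1).\tag{2.12}$$

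The map $T$ exchanges the two endpoints. The ratio $d(T\psi)/d(\psi)$ tends to $f(0)/h(0)$ at $0$ and to $h(\pi/2)/f(\pi/2)$ at $\pi/2$. The product of these limits is $\Gamma$.

Hence, for each small $\gamma_0>0$, there is $d_*>0$ such that two regular steps starting from $d_k\le d_*$ satisfy

$$|d_{k+2}-\Gamma d_k|\le\gamma_0d_k+C\eta_1\tag{2.13}$$

for large $n$. The constant $C$ is independent of $\gamma_0$. Orbits of $T$ satisfy the same inequality without the last term.

(1) Take $\gamma_0<\min\{\Gamma,1-\Gamma\}/4$. The set $\{d<d_*/2\}$ is invariant under $T^2$ and lies in $\mathcal B$. So $\mathcal B$ is the increasing union of its preimages under $T^{2j}$, and is open. By compactness, there is a fixed $k_0$ with $d(T^{k_0}\psi)<d_*/2$ on $\mathcal K$.

Since $\varepsilon\ge C_0\eta^2$, every step that does not reach the tolerance is regular. As long as the tolerance has not been reached, (2.12) gives $\psi_{k_0}=T^{k_0}\psi_0+o(1)$. Induction with (2.13) then gives $d_{k_0+2j}\le d_*$ and

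$$d_{k_0+2j}\le(\Gamma+\gamma_0)^j+C\eta_1.$$

Once $j\ge\ln\sigma/\ln(1/(\Gamma+\gamma_0))$, the right side is $O(\eta_1)$. From then on, by Lemma 2.4(1), every second step has $\Delta\ge c/(1+\sigma^2\eta^2)$, with $c$ independent of $\gamma_0$. Since $\gamma_0$ is arbitrarily small, (2.10) follows.

For the lower bound in (2.11), note that $\eta_1=O(1/\sigma)$ and $d_k\ge c$ for $k\le k_0$. While $d_{k_0+2j}\ge\sigma^{-1}\ln\sigma$, Lemma 2.4(3) applies to the next two steps, and (2.13) gives

$$\Gamma-2\gamma_0\le\frac{d_{k_0+2j+2}}{d_{k_0+2j}}\le\Gamma+2\gamma_0<1.$$

This stage therefore lasts at least $(2-o(1))\ln\sigma/\ln(1/(\Gamma-2\gamma_0))$ steps. The total of its decrements $\Delta\asymp(\sigma d_k)^{-2}$ is bounded by a geometric sum of size $O((\ln\sigma)^{-2})$. A fixed tolerance is thus not reached during this stage. Letting $\gamma_0\to0$ proves (2.11).

(2) Take $\gamma_0<(\Gamma-1)/2$. By Lemma 2.4(3), (2.12) and (2.13), there is $c_1\in(0,1)$ with the following property. For any fixed $\underline d>0$ and large $n$, the inequality $d_k\ge\underline d$ implies

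$$d_{k+1}\ge c_1d_k,\qquad d_{k+2}\ge c_1^2d_k,$$

and it implies $d_{k+2}\ge d_k$ if also $d_k\le d_*$.

Choose $\underline d=\min\{c_1^2d_*,\ \min_{\mathcal K}d\}$. Induction gives $d_{2j}\ge\underline d$ and $d_{2j+1}\ge c_1\underline d$ for all $j$. By Lemma 2.4(3), every step has $\Delta\asymp\sigma^{-2}$. □

If $|u|=1$ and $0<\theta<1$, then $u_*^2=\theta/(1+\beta-\theta\beta)<1$. Assumption R holds with $p=0$, and $\Gamma=1$. The behavior is then decided by the next term of the map $T$.

**Theorem 3.** Let Assumption M hold with $|u|=1$, $0<\theta<1$ and $\kappa^{3/2}\eta\to0$. Put $t_0=\sqrt\theta$ for the weights U and NU, $t_0=\sqrt{3\theta}$ for R and D, and

$$\gamma=\frac{2t_0^3\,\phi(t_0)}{3\,\delta(t_0^2)}.$$

Then $\mathcal B$ is open in $[0,\pi/2]$ and contains both endpoints. Let $\psi_0$ lie in a fixed compact subset of $\mathcal B\cap(0,\pi/2)$. With probability tending to one, for each fixed $M$ and uniformly in $k\le M\kappa$,

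$$\|x_k-x_*\|_2^2=\exp\Big(-\frac{\gamma k^2}{2\kappa^2}+o(1)\Big)\|x_0-x_*\|_2^2.\tag{2.14}$$

In particular, for fixed $\varepsilon\in(0,1)$,

$$\mathrm{IT}(\varepsilon)=(1+o(1))\,\kappa\sqrt{\frac2\gamma\ln\frac1\varepsilon}.\tag{2.15}$$

*Proof.* Let $a=\tan d(\psi)$ and suppose that $a\ge c\sigma^{-1/2}$, for any fixed $c>0$. We claim that, as $n\to\infty$ and $a\to0$,

$$\frac{F_n}{G_n}=a-(\gamma+o(1))a^3\quad\text{near }0,\qquad \frac{G_n}{F_n}=a+o(a^3)\quad\text{near }\pi/2.\tag{2.16}$$

*Near $0$.* We expand (2.6), using that $\Phi_n$ is odd and $\Xi_n$ is even. In the limit we have $t=t_0$, $\Xi=\Phi'$ and

$$\Phi'''(0)=\int_{-t_0}^{t_0}(3\rho^2-\rho^4)\phi(\rho)\,d\rho=2t_0^3\phi(t_0)=:J.$$

Taylor's theorem and uniform integrability give

$$\frac{F_n}{\sin\psi}=\mathbb E[w^2\Phi_n'(0)]+\frac{J+o(1)}6a^2,\qquad \frac{G_n}{\cos\psi}=\mathbb E\,\Xi_n(0)+\frac{J+o(1)}2a^2.$$

Both constant terms tend to $\delta(t_0^2)$. We need to show that they differ by $o(a^2)$. Recall that $1/n=O(\sigma^{-2})$. Outside an event of probability $O(e^{-c\sigma^2})$, we have $|w|,\ell\in[1/2,2]$, and then

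$$\Phi_n'(0)=\delta(t^2/\ell^2)+O(1/n),\qquad \Xi_n(0)=\ell^2\delta(t^2/\ell^2)+O(1/n).$$

The difference of the constant terms is thus $\mathbb E[(w^2-\ell^2)\delta(t^2/\ell^2)]+O(\sigma^{-2})$. Here $\mathbb E(w^2-\ell^2)=\sigma^{-2}$. Each of the two factors has variance $O(\sigma^{-2})$, the second because $\delta$ is Lipschitz. By the Cauchy–Schwarz inequality, the difference is $O(\sigma^{-2})=o(a^2)$. Dividing the two expansions proves the first part of (2.16), since $\gamma=J/(3\delta(t_0^2))$.

*Near $\pi/2$.* A row is dropped only if $(w+ag)^2<\tau'N_1$, where $\tau'(1+\beta)\to\theta<1$. This forces one of $\big||w|-1\big|$, $a|g|$ and $|\ell-1|$ to exceed a positive constant. Since $a\ge1/\sigma$, that event has probability $O(e^{-c/a^2})$. Hence

$$\frac{F_n}{\sin\psi}=1+\sigma^{-2}+O(e^{-c/a^2}),\qquad \frac{G_n}{\sin\psi}=a+O(e^{-c/a^2}).$$

This proves the second part of (2.16).

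*The iteration.* Put $a_k=\tan d_k$. In the range $a_k\ge c\sigma^{-1/2}$, Lemma 2.4(3) applies and $\eta=o(a_k^3)$. By (2.16), for each $\gamma_0\in(0,\gamma)$ there is $a_*>0$ such that, for large $n$ and $c\sigma^{-1/2}\le a_k\le a_*$,

$$|a_{k+2}^{-2}-a_k^{-2}-2\gamma|\le\gamma_0,\qquad |a_{k+1}^{-2}-a_k^{-2}|\le C.\tag{2.17}$$

Letting $n\to\infty$ at a fixed angle gives the same inequalities for orbits of $T$. As in Theorem 2, it follows that $\mathcal B$ is open and contains the endpoints. It also follows that, for some fixed $k_0$, the number $a_{k_0}$ is at most $a_*$ and is bounded away from zero.

Induction with (2.17) now yields

$$|a_k^{-2}-\gamma k|\le\gamma_0k+O(1),\qquad k\le M\kappa.$$

This bound keeps $a_k$ in the required range, if $c$ is small enough in terms of $M$. By Lemma 2.4(3) and (2.16), the decrement of step $k$ is

$$\Delta_k=(1+o(1))\,\sigma^{-2}\big(a_k^{-2}+O(1)\big).$$

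Summing over the steps and letting $\gamma_0\to0$ proves (2.14), and (2.15) follows. □

**Remark 2.2.** The acceleration does not come from selecting blocks that avoid the spike. By Lemma 2.2 and the first part of the proof of Lemma 2.3, $\sum_{i\in\mathcal I_k}w_i^2\ge cm$. Thus $\sigma_{\max}^2(A_{\mathcal I_k})\ge c\sigma^2m$ at every step. The best factor in [9, Theorem 1],

$$1-\theta\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal I_k})},$$

is therefore $1-O(\kappa^{-2})$ throughout, even when the true count is logarithmic.

## 3 Examples

We evaluate the index for several spike distributions. The results in this section are analytical, and no new numerical experiments are reported.

### 3.1 Gaussian matrices with nonzero row means

Let $A_{ij}=\mu_i+Z_{ij}$. The $\mu_i$ are independent copies, independent of $Z$, of a fixed variable $\mu$ that takes finitely many values and has $\mathbb E\mu^2=\beta>0$. This is our model with $v=n^{-1/2}(1,\dots,1)^T$, $\sigma=\sqrt{\beta n}$ and $u=\mu/\sqrt\beta$.

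**Corollary 3.1.** If $|\mu|$ is not constant, then Assumption R holds and $\Gamma<1$ for all four weights and all but finitely many $\theta\in(0,1]$.

*Proof.* The number $u_*$ is strictly increasing in $\theta$. Apart from finitely many $\theta$, it avoids the values of $|u|$, so that $p(u_*)=0$. The second factor in (2.1) is then $1/\mathbb E[u^2\mid|u|>u_*]\le1$. The first factor is less than one, because $u^2$ is nonconstant and $\delta(\tau_0(1+\beta u^2))$ is strictly decreasing in $u^2$. □

For example, $m=n^3$ meets all our conditions on the number of rows. Fix the tolerance and take a fixed interior angle in the relevant basin. The all-row method then takes order $n$ steps. WAFBK takes order $\sqrt n$ steps if the rows have a common mean and $0<\theta<1$. It takes order $\ln n$ steps in the situation of Corollary 3.1.

### 3.2 Spikes with $\kappa^2=o(n)$

When $\beta=0$, formula (2.1) reduces to

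$$\Gamma=\frac{\mathbb P(|u|>u_*)+u_*p(u_*)}{\mathbb E[u^2;\,|u|>u_*]}.$$

If $u$ is uniform on $[-\sqrt3,\sqrt3]$, then $u_*^2$ is $\theta$ or $9\theta/5$. The numerator equals one and the denominator is smaller. Hence $\Gamma>1$, and no choice of $\theta$ or of the four weights changes the order $\kappa^2$.

In the next example, only a fraction of the rows carry the spike, and the basin can be found exactly.

**Corollary 3.2.** Let $\beta=0$ and $0<q<1$. Let $u$ be $N(0,1/q)$ with probability $q$ and zero otherwise. For the weights U and NU and every $\theta\in(0,1]$, we have $\Gamma=q$, and $\mathcal B$ is $[0,\pi/2]$ with a single interior point removed.

*Proof.* Here $\tau\equiv\theta$, and Assumption R holds. For a centered jointly Gaussian pair $(Y,R)$,

$$\mathbb E[YR;\,R^2\ge\theta]=\mathbb E[YR]\,\delta(\theta/\mathbb ER^2).$$

Applying this to the two populations gives $f=\delta_1$ and $h=q\delta_1+(1-q)\delta_0$, where

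$$\delta_0=\delta\Big(\frac\theta{\cos^2\psi}\Big),\qquad \delta_1=\delta\Big(\frac\theta{\cos^2\psi+q^{-1}\sin^2\psi}\Big).$$

As $\psi$ increases, $\delta_0$ decreases and $\delta_1$ increases. So $h/f$ decreases strictly from $1$ to $q$, and $\Gamma=q$.

In the coordinate $s=\ln\tan\psi$, the map $T$ is $s\mapsto-s+\ln(h/f)$. It is decreasing, has a unique fixed point, and strictly increases all distances. Along any other orbit, the distance from the fixed point increases. A finite limit would contradict strict expansion at a limit point of the orbit. Hence $|s|\to\infty$, which means that the orbit starts in $\mathcal B$. □

Thus, if $\kappa\eta=O(1)$, the count for a fixed tolerance is $(2+o(1))\ln\kappa/\ln(1/q)$ from every fixed interior angle except one.

**Remark 3.1.** The experiments in [9] use $x_0=0$ and a standard Gaussian vector to generate $b$. In our model this gives $\tan\psi_0=(1+o(1))\sigma|g|/\sqrt n$.

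If $\beta>0$, such a start lies in the basins of Theorems 2(1) and 3 with probability bounded away from zero. If $\beta=0$, it lies in any fixed neighborhood of $0$ with probability tending to one. In particular, let $\Gamma<1$, $n^{1/4}\ll\kappa\ll n^{1/2}$ and $\kappa\eta=O(1)$. For a fixed tolerance, (2.10) gives $O(\ln\kappa)$ steps with probability tending to one, while Theorem 1 gives order $g^2\kappa^4/n$ steps for the all-row method.

### 3.3 Choice of parameter θ

In Corollary 3.2, the leading term of the count is the same for every fixed $\theta>0$. In Theorem 3 it depends on $\theta$. There $\gamma$ equals $\frac23t_0^2$ times the hazard rate of the $\chi_3^2$ law at $t_0^2$, and this hazard rate is increasing. A larger $\theta<1$ is therefore faster, and R and D are faster than U and NU at the same $\theta$. These comparisons apply to starts that lie in both basins, since the basin also depends on $\theta$ and the weights.

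For orientation, take $\kappa=9.04$, $\varepsilon=10^{-6}$ and the weights NU. The leading term of (2.15) is about $168$, $134$ and $113$ at $\theta=0.5$, $0.7$ and $0.9$. The counts reported for bibd_17_8 in [9, Table 8] are $151$, $118$ and $107$. That matrix lies outside our model, and the agreement does not extend to small $\theta$ or to the weights R and D.

## 4 Conclusions

On tall Gaussian systems with one spike, a residual threshold can break the zigzag of the all-row iteration. Near the extreme states, two steps multiply the imbalance between the spike and the bulk by the explicit index $\Gamma$. With enough rows and a start in the basin, the count for a fixed tolerance falls from order $\kappa^2$ to order $\ln\kappa$ when $\Gamma<1$. It falls to order $\kappa$ for a spike with entries of equal modulus and $0<\theta<1$. When $\Gamma>1$, the order does not change.

The limiting map always has an interior fixed point, so the basin is never the whole interval, and we claim no acceleration outside it. Several spikes, a non-Gaussian bulk and bounded aspect ratios remain open.
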